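\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{comm}{Comment}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Averaged stochastic approximation under drift and feedback]{Minimax rates and moderate deviations for averaged linear stochastic approximation under drift and feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study averaged linear stochastic approximation when the unknown design and the parameter both drift and may both react to past observations. The data are bounded, the conditional design is uniformly nondegenerate, and the target is the time average of the parameter. Let $\alpha$ and $\beta$ be the H\"older exponents of the two drifts in $L^q$, $6\le q<\infty$. Let $\rho\ge\max\{\alpha,\beta\}$ be the larger of the two exponents that measure how well the drifts can be forecast. In the model without kernel smoothing we prove that the minimax rate is $n^{-\kappa}$, where
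\[
\kappa=\min\Big\{\frac12,\ \frac{\alpha+\beta}{1+2(\alpha+\beta-\rho)_+}\Big\}.
\]
With a suitable stepsize, the averaged algorithm attains this rate when run either forward or backward in time, according to which drift is easier to forecast. Root-$n$ estimation is thus possible exactly when $\alpha+\beta\ge1/2$ if one drift is exogenous, and exactly when $\max\{\alpha,\beta\}\ge1/2$ if feedback is unrestricted. Strictly above the threshold, for $\alpha,\beta>0$ and a convergent conditional variance, we prove a central limit theorem. Under pathwise regularity and superexponential convergence of the variance, we prove a moderate deviations principle. These two limit theorems also cover the averaged R\'ev\'esz kernel regression estimator.
\end{abstract}

\maketitle

\section{Introduction}
Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be pairs of real random variables observed one after another. Given the past, let $f_k$ be the density of $X_k$ and $r_k$ the regression function of $Y_k$ on $X_k$. The algorithm of P.~R\'ev\'esz \cite{Rev77} at a point $x$, with stepsize $\gamma$, is
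\begin{equation}\label{algo}
R_0=0,\qquad R_k=R_{k-1}+\gamma\,(B_k-A_kR_{k-1}),
\end{equation}
where, for a kernel $K$ and a bandwidth $h$,
\begin{equation}\label{kernel}
A_k=h^{-1}K\Big(\frac{x-X_k}{h}\Big),\qquad B_k=A_kY_k .
\end{equation}
Its averaged version, in the sense of D.~Ruppert \cite{Rup88} and of B.~Polyak and A.~Juditsky \cite{Pol92}, is
\begin{equation}\label{forward}
\widehat\theta_n^{\,+}=\frac1n\sum_{k=1}^nR_{k-1}.
\end{equation}
In this paper $\gamma$ and $h$ depend on $n$ but not on $k$.

For independent, identically distributed pairs and decreasing stepsizes and bandwidths, the averaged R\'ev\'esz estimator was introduced by A.~Mokkadem et al.\ \cite{Mok09}. Y.~Slaoui \cite{Sla13} studied its large and moderate deviations, in order to decide whether it is preferable to the Nadaraya--Watson estimator. His analysis approximates the error by a weighted mean of the variables $A_k(Y_k-r(x))/f(x)$. So the algorithm divides by the design density, although it never estimates it.

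For stationary data, the two estimators have the same limit. When $f_k$ and $r_k$ depend on $k$, this hidden division changes what is estimated. The Nadaraya--Watson estimator $\sum B_k/\sum A_k$ approximates $\sum f_k(x)r_k(x)/\sum f_k(x)$, in which changes of the regression are confounded with changes of the design. We shall see that the averaged algorithm can recover the time average $n^{-1}\sum r_k(x)$.

We work with the general recursion \eqref{algo}, in which $A_k$ is a $d\times d$ matrix and $B_k$ a vector, both adapted to a filtration $(\mathcal F_k)$. This also covers stochastic gradient descent for least squares. Writing $\E_k=\E[\,\cdot\,|\mathcal F_k]$, we define the design, the parameter and the target by
\[
F_k=\E_{k-1}A_k,\qquad \theta_k=F_k^{-1}\E_{k-1}B_k,\qquad \overline\theta_n=\frac1n\sum_{k=1}^n\theta_k .
\]
The simplest example is the \emph{missing response model}. Here $A_k\in\{0,1\}$ indicates whether a bounded response $Y_k$ is observed, $A_k$ and $Y_k$ are independent given the past, and $B_k=A_kY_k$. Up to an error of order $n^{-1/2}$, the target is the mean of all $n$ responses, observed or not. If the $F_k$ were recorded, $n^{-1}\sum F_k^{-1}B_k$ would estimate it at the root-$n$ rate. We suppose that they are unknown.

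Both $F_k$ and $\theta_k$ may depend on past observations, as happens when a sampling policy and a population adapt to each other. We call this \emph{feedback}. Over a time span $k-j=nu$, we let $F_k$ and $\theta_k$ move by $O(u^{\alpha})$ and $O(u^{\beta})$. The parts of these movements that cannot be forecast at time $j$, even with full knowledge of the model, are $O(u^{\alpha'})$ and $O(u^{\beta'})$. Unrestricted feedback corresponds to $\alpha'=\alpha$ and $\beta'=\beta$. For an exogenous drift the primed exponent can be taken equal to $1$. We set $\rho=\max\{\alpha',\beta'\}$.

Under feedback, the order in which the data are used matters. Let $\widehat\theta_n^{\,-}$ be the estimator \eqref{forward} computed from the data in the order $n,n-1,\ldots,1$. Expanding \eqref{algo} shows that it too can be computed online:
\begin{equation}\label{backward}
\widehat\theta_n^{\,-}=\frac1n\sum_{k=1}^nW_{k-1}B_k,\qquad W_0=0,\quad W_k=W_{k-1}+\gamma\,(I-W_{k-1}A_k).
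\end{equation}

Our first goal is the best possible rate of convergence. In the model without kernel smoothing, we prove that it is $n^{-\kappa}$ with
\begin{equation}\label{kappa}
\kappa=\min\Big\{\frac12,\ \frac{\alpha+\beta}{1+2(\alpha+\beta-\rho)_+}\Big\}.
\end{equation}
It is attained by $\widehat\theta_n^{\,+}$ if $\alpha'\ge\beta'$, and by $\widehat\theta_n^{\,-}$ if $\beta'\ge\alpha'$, with a stepsize depending on the exponents. Hence the root-$n$ rate is attainable if and only if
\[
\alpha+\beta\ge1/2\qquad\text{and}\qquad\rho\ge1/2 .
\]
Feedback on only one of the two drifts leaves the rate unchanged. Unrestricted feedback on both moves the threshold to $\max\{\alpha,\beta\}=1/2$. For instance, if $\alpha=\beta<1/2$, it turns the rate $n^{-\min\{1/2,2\beta\}}$ into $n^{-2\beta/(1+2\beta)}$. The latter is the product of two ordinary nonparametric rates, and no bias correction can improve it.

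Our second goal is to describe the fluctuations strictly above the threshold. For $\alpha,\beta>0$ and a convergent conditional variance we prove a central limit theorem (CLT), with a recursive variance estimator. Under pathwise regularity and a superexponential form of this convergence, we prove a moderate deviations principle (MDP) in a range of scales determined by the stepsize. Both results apply to \eqref{kernel} with bounded responses. The rate function has the quadratic form considered in \cite{Sla13}, with $\operatorname{Var}[Y|X=x]/f(x)$ replaced by its time average. The almost sure remainder bounds of \cite{Sla13} do not give the exponential estimates that an MDP requires, and we do not use them.

Earlier work on stochastic approximation with drift is mostly concerned with the tracking error of the last iterate; see E.~Moulines et al.\ \cite{Mou05} and J.~Cutler et al.\ \cite{Cut21}. Time averages have been estimated at the root-$n$ rate by J.~Jacod and M.~Rosenbaum \cite{Jac13} for a semimartingale volatility, and by F.~Mies \cite{Mie23} from a sufficiently accurate pilot estimator. For adaptive experiments with an unknown policy, M.~Kato et al.\ \cite{Kat20} assume that the product of two estimation errors is $o(n^{-1/2})$. With the usual nonparametric rates this would mean $\alpha\beta>1/4$, which is more restrictive than our conditions on the exponents.

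The threshold $\alpha+\beta=1/2$ itself is known for independent data with a scalar covariate; see J.~Robins et al.\ \cite{Rob09}, L.~Liu et al.\ \cite{Liu17}, and W.~Newey and J.~Robins \cite{New18}. A threshold of the form $\max\{\alpha,\beta\}=1/2$ was found by J.~Bradic et al.\ \cite{Bra19} in a different problem, approximately sparse regression. To our knowledge, the effect of feedback on the minimax rate, and the optimality of averaging in this problem, are new.

Several ingredients have precedents. The use of predictable weights as in \eqref{backward}, or of reversed data, against the bias caused by adaptivity is due to Y.~Deshpande et al.\ \cite{Des18} and P.~Jain et al.\ \cite{Jai21}, for a constant parameter. Our upper bound uses the dyadic argument behind Young's integral \cite{You36}, and a conditioning in the spirit of stochastic sewing \cite{Le20}. Forecast conditions like ours appear in \cite{Ger23}. In our lower bound, the drift subtracts the observer's current estimate of a hidden sign, as the informed trader does in A.~Kyle's model \cite{Kyl85}. This produces two mixtures with different targets under which the data have exactly the same law. Without feedback it reduces to a fixed design mixture argument of the kind used in \cite{Wan08}.

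\section{Assumptions and main results}
We write $|\cdot|$ for the Euclidean and operator norms, and $\|\cdot\|_q$ for the $L^q$ norm. A sequence $(u_k)$ is predictable if $u_k$ is $\mathcal F_{k-1}$-measurable. We fix the dimension $d$ and constants $L>0$, $M\ge2$, $0<\mu\le1/4$ and $q\in[6,\infty]$. The drifts will belong to the following classes.

\begin{definition}
Let $0\le a\le a'\le1$. A predictable sequence $(u_k)_{1\le k\le n}$ belongs to $\cH_q(a,a')$ if, for all $1\le j<k\le n$,
\begin{align}
\|u_k-u_j\|_q&\le L\Big(\frac{k-j}{n}\Big)^{a},\label{holder}\\
\|u_k-\E_{j-1}u_k\|_q&\le 2L\Big(\frac{k-j}{n}\Big)^{a'}.\label{forecast}
\end{align}
\end{definition}

For every $\mathcal F_{j-1}$-measurable $u'$ we have
\begin{equation}\label{anyforecast}
\|u_k-\E_{j-1}u_k\|_q\le2\|u_k-u'\|_q .
\end{equation}
So \eqref{forecast} follows from \eqref{holder} when $a'=a$. It holds for every $a'$ when the sequence is exogenous, that is, $\mathcal F_0$-measurable. Up to the value of $L$, the class contains the sum of an exogenous $a$-H\"older sequence and a predictable $a'$-H\"older sequence. The case $q=\infty$ is pathwise regularity.

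\subsection{Linearization and minimax rate for the averaged algorithm}
We make two assumptions.
\begin{itemize}
\item[(A1)] For some $h\in(0,1]$, all $k\le n$ and all $z\in\R^d$, almost surely,
\[
|A_k|+|B_k|\le M/h,\qquad \E_{k-1}(|A_k|+|B_k|)\le M,\qquad z^\top F_kz\ge\mu|z|^2 .
\]
\item[(A2)] $(F_k)\in\cH_q(\alpha,\alpha')$ and $(\theta_k)\in\cH_q(\beta,\beta')$, with $\alpha+\beta<1$.
\end{itemize}
In the kernel case $h$ is the bandwidth. The model without smoothing is the case $h=1$. Smoother drifts are covered by lowering $\alpha$ and $\beta$. We set
\[
N=nh,\qquad t=n\gamma,\qquad \varphi_k=F_k^{-1}(B_k-A_k\theta_k),\qquad \Psi_n=\frac1n\sum_{k=1}^n\varphi_k .
\]
The $\varphi_k$ are martingale differences.

\begin{theorem}[Linearization]\label{th:lin}
Assume (A1) and (A2), and set $\rho_+=\alpha'$, $\rho_-=\beta'$. There are constants $c_0\in(0,1]$ and $C$, depending only on $d,L,M,\mu$ and $\alpha+\beta$, such that for $t\ge1$ and $2\le p\le\min\{q/3,\,c_0N/t\}$,
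\[
\big\|\widehat\theta_n^{\,\pm}-\overline\theta_n-\Psi_n\big\|_p
\le C\,t^{-\alpha-\beta}+C\sqrt{\frac pN}\Big(t^{1/2-\rho_\pm}+t^{-\min\{\alpha,\beta\}}+\sqrt{\frac{pt}N}\Big).
\]
\end{theorem}

From here on, $\widehat\theta_n$ denotes $\widehat\theta_n^{\,+}$ if $\alpha'\ge\beta'$ and $\widehat\theta_n^{\,-}$ otherwise. We put $\zeta=(\alpha+\beta-\rho)_+$. Let $\mathcal P_n$ be the class of all models satisfying (A1) with $h=1$ and (A2). An estimator is any measurable function of $(A_k,B_k)_{k\le n}$.

\begin{theorem}[Minimax rate]\label{th:minimax}
Let $\kappa$ be given by \eqref{kappa}. There are constants $c,C>0$ such that the following holds for all large $n$.
\begin{enumerate}
\item[(i)] With the stepsize $\gamma=\frac12c_0\,n^{-2\zeta/(1+2\zeta)}$,
\[
\sup_{\mathcal P_n}\|\widehat\theta_n-\overline\theta_n\|_2\le Cn^{-\kappa}.
\]
\item[(ii)] If $q<\infty$, every estimator $T_n$ satisfies
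\[
\sup_{\mathcal P_n}\PP\big[\,|T_n-\overline\theta_n|\ge cn^{-\kappa}\big]\ge1/3 .
\]
If $q=\infty$, this holds with $cn^{-\kappa}/\log n$ in place of $cn^{-\kappa}$.
\end{enumerate}
For $d=1$, the lower bound already holds over missing response models in which $F_k$ and $\theta_k$ are functions of the observed past.
\end{theorem}

\begin{comm}
The two directions are not interchangeable. Fix $\alpha<1/2$ and a constant stepsize $\gamma\le c_0/2$. In the missing response model, let the $Y_k$ be fair signs, so that $\theta_k=0$, and let $F_k=\frac12-cn^{-\alpha}R_{k-1}$ with $c$ small. Since $|R_k|\le1$, (A2) holds with $\alpha'=\alpha$, $\beta=1/2$ and $\beta'=1$. By Theorem~\ref{th:lin}, $\widehat\theta_n^{\,-}$ converges at the root-$n$ rate. On the other hand, $\E R_n=-\gamma\sum_k\E[F_kR_{k-1}]$, and $\E R_k^2\ge\gamma^2/4$ for $k\ge1$. Hence
\[
\E\widehat\theta_n^{\,+}=2cn^{-\alpha}\,\frac1n\sum_{k=1}^n\E R_{k-1}^2+O(n^{-1})
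\]
is of order $n^{-\alpha}$.
\end{comm}

\subsection{CLT and MDP for the averaged algorithm}
We now consider a sequence of models, indexed by $n$, that satisfy (A1) and (A2) with the same constants and exponents. Only $h$ may vary. We assume in addition:
\begin{itemize}
\item[(A3)] $\alpha>0$, $\beta>0$, $\alpha+\beta>1/2$, $\rho>1/2$, and $N\to\infty$.
\item[(A4)] $\Sigma_n=\frac hn\sum_{k=1}^n\E_{k-1}[\varphi_k\varphi_k^\top]$ converges in probability to a nonrandom positive definite matrix $\Sigma$.
\end{itemize}

\begin{theorem}[CLT and MDP]\label{th:limit}
Assume (A1)--(A4).
\begin{enumerate}
\item[(i)] Suppose that $t/N\to0$ and $\sqrt N\,t^{-\alpha-\beta}\to0$, as is the case for $\gamma=h/\log N$. Then $\sqrt N(\widehat\theta_n-\overline\theta_n)$ converges in law to $\mathcal N(0,\Sigma)$. Moreover $\frac hn\sum_k\widehat\varphi_k\widehat\varphi_k^{\top}\to\Sigma$ in probability, where $\widehat\varphi_k=W_{k-1}(B_k-A_kR_{k-1})$.
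\item[(ii)] Let $q=\infty$, and let $(v_n)$ satisfy
\begin{equation}\label{scales}
v_n\to\infty,\qquad \frac{v_n^2}{N}\to0,\qquad \frac{t}{v_n^2}\to0,\qquad v_nt^{-\alpha-\beta}\to0 .
\end{equation}
Suppose that $(v_n^2/N)\log\PP[|\Sigma_n-\Sigma|>\eta]\to-\infty$ for every $\eta>0$. Then $v_n(\widehat\theta_n-\overline\theta_n)$ satisfies a large deviations principle with speed $N/v_n^2$ and good rate function $J(z)=\frac12z^\top\Sigma^{-1}z$.
\end{enumerate}
\end{theorem}

Every scale that satisfies the first two conditions in \eqref{scales} is covered by some stepsize: take $t=v_n^{b}$ with $1/(\alpha+\beta)<b<2$. The next statement shows that the CLT does not extend to the threshold itself.

\begin{prop}\label{prop:noclt}
Let $d=h=1$, $q<\infty$, $0<\alpha<1/2$, $\beta>0$ and $\min\{\alpha+\beta,\rho\}\le1/2$. There is no estimator $T_n$ such that $\sqrt n(T_n-\overline\theta_n)$ converges in law to $\mathcal N(0,\Sigma)$ along every sequence of models in $\mathcal P_n$ satisfying (A4).
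\end{prop}

Let us return to kernel regression. Denote by $\sigma_k^2(z)$ the variance of $Y_k$ given $X_k=z$ and $\mathcal F_{k-1}$, and let $\mathcal V$ be a fixed neighbourhood of $x$.
\begin{itemize}
\item[(K1)] $K$ is a bounded, even probability density with compact support.
\item[(K2)] The $Y_k$ are bounded. On $\mathcal V$, $f_k\ge\mu$, and $f_k$, $r_k'$ and $\sigma_k^2$ are bounded and Lipschitz. All these bounds are nonrandom and independent of $k$ and $n$.
\item[(K3)] $(f_k(z))_k\in\cH_q(\alpha,\alpha')$ for each $z\in\mathcal V$, and $(r_k(x))_k\in\cH_q(\beta,\beta')$, with $\alpha+\beta<1$.
\end{itemize}

\begin{cor}[Pointwise CLT and MDP for the averaged R\'ev\'esz estimator]\label{cor}
Let $\widehat\theta_n$ be computed from \eqref{kernel}. Theorem~\ref{th:limit} remains valid with (K1)--(K3) in place of (A1)--(A2), and with
\[
\overline\theta_n=\frac1n\sum_{k=1}^nr_k(x),\qquad \Sigma_n=\frac1n\sum_{k=1}^n\frac{\sigma_k^2(x)}{f_k(x)}\int_\R K^2(z)\,dz,
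\]
provided that $nh^5\to0$ in (i) and $v_nh^2\to0$ in (ii).
\end{cor}

Our lower bounds concern $h=1$. We do not claim that the thresholds are minimax under (K1)--(K3), where smoothness in $z$ gives further information.

\section{Proofs}
Throughout, $C$ denotes a constant that may change from line to line, and $\nabla u_k=u_k-u_{k-1}$. We set $\eps=\gamma/h=t/N$ and $\lambda=1-\mu\gamma/2$. In the proof of Theorem~\ref{th:lin} we have $\gamma\le p\eps\le c_0$, and we take $c_0$ small. Then every matrix $F$ with $|F|\le M$ and $z^\top Fz\ge\mu|z|^2$ for all $z$ satisfies $|I-\gamma F|\le\lambda$. We shall often use
\begin{equation}\label{geom}
\gamma\sum_{i\ge0}\lambda^i(1+\gamma i)^3\le C,\qquad (i/n)^a\le t^{-a}(1+\gamma i)\quad(0\le a\le1).
\end{equation}

To treat both directions at once, we consider a third adapted sequence $D_k\in\R^d$, and we put $w_k=(F_k^\top)^{-1}\E_{k-1}D_k$. We call the triple $(A,B,D)$ \emph{admissible with exponents} $(a,a',b)$ if $a+b<1$ and the following conditions hold, with $L$ possibly replaced by a larger constant:
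\begin{itemize}
\item each of $|A_k|,|B_k|,|D_k|$ is at most $M/h$ and has conditional mean at most $M$, and $z^\top F_kz\ge\mu|z|^2$;
\item $(w_k)\in\cH_{3p}(a,a')$, $(\theta_k)\in\cH_{3p}(b,b)$ and $(F_k)\in\cH_{3p}(\alpha,\alpha')$.
\end{itemize}
The sequences $w_k$ and $\theta_k$ are then bounded. Define
\[
Q_n=\frac1n\sum_{k=1}^nD_k^\top R_{k-1}-\frac1n\sum_{k=1}^n\big\{D_k^\top\theta_k+w_k^\top(B_k-A_k\theta_k)\big\}.
\]
Since $B_k-A_kR_{k-1}=\nabla R_k/\gamma$, we have the identity
\begin{equation}\label{identity}
Q_n=\frac1n\sum_{k=1}^n(D_k-A_k^\top w_k)^\top(R_{k-1}-\theta_k)-\frac1t\sum_{k=1}^nw_k^\top\nabla R_k .
\end{equation}
The upper and lower bounds rest on the next two propositions.

\begin{prop}[Size of $Q_n$]\label{prop:Q}
Let $(A,B,D)$ be admissible, $t\ge1$ and $2\le p\le c_0/\eps$. Then
\[
\|Q_n\|_p\le C\Big\{t^{-a-b}+\sqrt{p\eps}\,\big(t^{-a'}+t^{-a-\alpha'}\big)+\sqrt{p/N}\,\big(t^{-a}+t^{-b}+\sqrt{p\eps}\big)\Big\}.
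\]
\end{prop}

\begin{prop}[Two indistinguishable mixtures]\label{prop:mix}
Let $d=1$, $\alpha<1/2$ and $\min\{\alpha+\beta,\rho\}\le1/2$. Set $\psi_n=n^{-\kappa}$ if $q<\infty$, and $\psi_n=n^{-\kappa}/\log n$ if $q=\infty$. There is $c>0$ such that, for large $n$, there are two finite mixtures $\PP^+,\PP^-$ of missing response models in $\mathcal P_n$, with their natural filtration, and two numbers $\vartheta_n^+,\vartheta_n^-$ with the following properties.
\begin{enumerate}
\item The data have the same law under $\PP^+$ and $\PP^-$ if $q<\infty$. If $q=\infty$, the total variation distance between the two laws tends to $0$.
\item $|\vartheta_n^+-\vartheta_n^-|\ge c\psi_n$, and $(\overline\theta_n-\vartheta_n^\pm)/\psi_n\to0$ in $\PP^\pm$-probability.
\item If $\alpha,\beta>0$, then $\Sigma_n\to2$ uniformly over all components and outcomes.
\end{enumerate}
Here $\overline\theta_n$ and $\Sigma_n$ are those of the component that is drawn.
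\end{prop}

\begin{proof}[Proof of Theorem~\ref{th:lin}]
Let $\e$ be a unit vector. Inversion is Lipschitz on the convex set of matrices satisfying $z^\top Fz\ge\mu|z|^2$. So by \eqref{anyforecast}, the sequence $(F_k^\top)^{-1}\e$ belongs to $\cH_q(\alpha,\alpha')$, with a larger constant.

The triple $(A,B,\e)$ is therefore admissible with exponents $(\alpha,\alpha',\beta)$. For this triple, $Q_n=\e^\top(\widehat\theta_n^{\,+}-\overline\theta_n-\Psi_n)$.

For the triple $(A^\top,\e,B)$, the iterates are $W_k^\top\e$, the parameter is $(F_k^\top)^{-1}\e$, and $w_k$ is the original $\theta_k$. This triple is admissible with exponents $(\beta,\beta',\alpha)$. The expression in braces in the definition of $Q_n$ becomes
\[
\e^\top F_k^{-1}B_k+\e^\top(I-F_k^{-1}A_k)\theta_k=\e^\top(\theta_k+\varphi_k),
\]
so that $Q_n=\e^\top(\widehat\theta_n^{\,-}-\overline\theta_n-\Psi_n)$.

We apply Proposition~\ref{prop:Q} in both cases, letting $\e$ run through a basis. It remains to note that $\sqrt{p\eps}=t^{1/2}\sqrt{p/N}$ and, in the second case, that $\sqrt{p\eps}\,t^{-\beta-\alpha'}\le t^{-\alpha-\beta}$.
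\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax} and Proposition~\ref{prop:noclt}]
We have $\|\Psi_n\|_2\le Cn^{-1/2}$. The chosen stepsize gives $t=\frac12c_0n^{1/(1+2\zeta)}$, so that
\[
n^{-1/2}t^{1/2-\rho}\le t^{-\zeta-\rho}\le t^{-\alpha-\beta}.
\]
Theorem~\ref{th:lin} with $p=2$ now gives (i).

For (ii), we may take $d=1$, since a scalar model is embedded in dimension $d$ as $(A_kI,B_k\e)$. If $\kappa=1/2$, we apply Le Cam's two-point argument to the stationary missing response models with $F_k=1/2$, $Y_k\in\{-1,1\}$ and $\theta_k=\pm cn^{-1/2}$. If $\kappa<1/2$, then $\alpha\le\min\{\alpha+\beta,\rho\}<1/2$ and Proposition~\ref{prop:mix} applies. The estimator $T_n$ is always at distance at least $c\psi_n/2$ from one of the numbers $\vartheta_n^\pm$. So, for one of the two signs,
\[
\PP^\pm\big[\,|T_n-\overline\theta_n|\ge c\psi_n/4\big]\ge1/2-o(1).
\]
The same bound then holds for some component of that mixture.

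In Proposition~\ref{prop:noclt}, convergence to $\mathcal N(0,2)$ along every sequence of components would imply the same convergence under both mixtures. Then $\sqrt n(T_n-\vartheta_n^+)$ and $\sqrt n(T_n-\vartheta_n^-)$ would both converge to $\mathcal N(0,2)$ under the common law of the data. This is impossible, since $\sqrt n\,|\vartheta_n^+-\vartheta_n^-|\ge c$.
\end{proof}

The proof of Proposition~\ref{prop:Q} needs two lemmas.

\begin{lemma}\label{lem:mart}
Let $p\ge2$ and let $(\Delta_k)$ be martingale differences in $\R^d$. Suppose that $|\Delta_k|\le H_k/h$ and $\E_{k-1}|\Delta_k|^2\le H_k^2/h$, where $(H_k)$ is predictable and $\|H_k\|_p\le\eta_k$. Then
\[
\Big\|\sum_k\Delta_k\Big\|_p\le C\Big(\frac ph\sum_k\eta_k^2\Big)^{1/2}+C\,\frac ph\max_k\eta_k .
\]
\end{lemma}

For an admissible triple, the noise
\[
\xi_k=B_k-A_kR_{k-1}-F_k(\theta_k-R_{k-1})
\]
satisfies these conditions with $H_k=C(1+|R_{k-1}|)$. We split $R_k=o_k+m_k+\nu_k$ into a transient part, a drift part and a noise part:
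\begin{align*}
o_k&=(I-\gamma F_k)o_{k-1}, & o_0&=-\theta_1,\\
m_k&=(I-\gamma F_k)m_{k-1}+\gamma F_k\theta_k, & m_0&=\theta_1,\\
\nu_k&=(I-\gamma F_k)\nu_{k-1}+\gamma\xi_k, & \nu_0&=0 .
\end{align*}

\begin{lemma}\label{lem:track}
Under the assumptions of Proposition~\ref{prop:Q}, we have $|o_k|\le C\lambda^k$, $|m_k|\le C$, and
\[
\|m_{k-1}-\theta_k\|_{3p}\le Ct^{-b},\qquad \|\nu_k\|_{3p}\le C\sqrt{p\eps},\qquad \|R_k\|_{3p}\le C .
\]
\end{lemma}

We prove the lemmas in Section~\ref{s:lem} and the two propositions in Sections~\ref{s:Q} and~\ref{s:mix}. The limit theorems follow in Section~\ref{s:limit}.

\subsection{Proof of Lemmas~\ref{lem:mart} and~\ref{lem:track}}\label{s:lem}
\begin{proof}[Proof of Lemma~\ref{lem:mart}]
The Burkholder--Rosenthal inequality, in the form given by I.~Pinelis \cite[Theorem 4.1]{Pin94}, states that, with an absolute constant $C$,
\[
\Big\|\sum_k\Delta_k\Big\|_p\le C\sqrt p\,\Big\|\sum_k\E_{k-1}|\Delta_k|^2\Big\|_{p/2}^{1/2}+Cp\,\big\|\max_k|\Delta_k|\big\|_p .
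\]
Put $V=\sum_k\eta_k^2/h$ and $U=\max_k\eta_k/h$. The first term is at most $C\sqrt{pV}$, by Minkowski's inequality. For the second, we have $\sum_k\E|\Delta_k|^p\le h^{1-p}\sum_k\eta_k^p\le U^{p-2}V$, and
\[
pU^{1-2/p}V^{1/p}=p^{1/p}(pU)^{1-2/p}\big(\sqrt{pV}\big)^{2/p}\le2\big(pU+\sqrt{pV}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
The bounds on $o_k$ and $m_k$ follow from $|I-\gamma F_k|\le\lambda$. The same contraction gives
\[
|m_{k-1}-\theta_k|\le\lambda^{k-1}|\theta_1-\theta_k|+M\gamma\sum_{j<k}\lambda^{k-1-j}|\theta_j-\theta_k| .
\]
By \eqref{holder} and \eqref{geom}, the $L^{3p}$ norm of the right side is at most $Ct^{-b}$.

Because the $F_k$ react to the noise, Lemma~\ref{lem:mart} does not apply to $\nu_k$ directly. We compare it with $z_k=\gamma\sum_{j\le k}(1-\gamma)^{k-j}\xi_j$. Let $R^*=\max_{k\le n}\|R_k\|_{3p}$, which is finite. Lemma~\ref{lem:mart} gives $\|z_k\|_{3p}\le C\sqrt{p\eps}\,(1+R^*)$. Since
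\[
\nu_k-z_k=(I-\gamma F_k)(\nu_{k-1}-z_{k-1})+\gamma(I-F_k)z_{k-1},
\]
we also have $\|\nu_k\|_{3p}\le C\sqrt{p\eps}\,(1+R^*)$. Hence $R^*\le C+C\sqrt{c_0}\,(1+R^*)$. For small $c_0$ this gives $R^*\le C$, and the bound on $\nu_k$ follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:Q}}\label{s:Q}
\begin{proof}
We bound the terms of \eqref{identity} in turn. Terms of order $1/t$ are harmless, because $a+b<1$.

\emph{The martingale term.} The first sum in \eqref{identity} is a martingale, by the definition of $w_k$. Lemma~\ref{lem:mart} applies with $\eta_k=C(\lambda^k+t^{-b}+\sqrt{p\eps})$ and bounds this term by
\[
C\sqrt{p/N}\,\big(t^{-1/2}+t^{-b}+\sqrt{p\eps}\big)+Cp/N .
\]
Both $t^{-1/2}\sqrt{p/N}=\sqrt{p\eps}/t$ and $p/N=p\eps/t$ are at most $1/t$.

\emph{The transient part.} We have $\sum_k|w_k^\top\nabla o_k|\le C\gamma\sum_k\lambda^{k-1}\le C$.

\emph{The drift part.} Let $\ell=\lceil1/\gamma\rceil$. For $i\ge0$, cut $\{1,\ldots,n\}$ into consecutive blocks $(s,s']$ of length $2^i\ell$, the last one possibly shorter. Set
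\[
S_i=\sum_{(s,s']}w_{s+1}^\top(m_{s'}-m_s).
\]
By Lemma~\ref{lem:track}, $\|\nabla m_k\|_{3p}\le C\gamma t^{-b}$. Inside a block of length $\ell$ we have $\|w_k-w_{s+1}\|_{3p}\le Ct^{-a}$. Therefore
\[
\Big\|\sum_kw_k^\top\nabla m_k-S_0\Big\|_p\le Ct^{1-a-b}.
\]
Let $u=2^i\ell/n$, so that $u\ge2^i/t$. By Lemma~\ref{lem:track}, the increment of $m$ over a block of level $i$ has $L^{3p}$ norm at most $C(u^b+t^{-b})\le Cu^b$. If $u<1$, then $S_i-S_{i+1}$ is a sum of at most $1/u$ terms, one for each pair of merged blocks. Each term is the product of such an increment and an increment of $w$ over $2^i\ell$ steps. Thus $\|S_i-S_{i+1}\|_p\le Cu^{a+b-1}$. As soon as $u\ge1$ there is a single block, and $|S_i|\le C$. Summing the geometric series, we obtain
\[
\frac1t\Big\|\sum_kw_k^\top\nabla m_k\Big\|_p\le Ct^{-a-b}.
\]

\emph{The noise part.} We use the blocks $J=(s,s']$ of length $\ell$; there are at most $2t$ of them. We have $\nu_k=\sum_J\nu_k^J$, where $\nu_k^J=0$ for $k\le s$ and
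\[
\nu^J_k=(I-\gamma F_k)\nu^J_{k-1}+\gamma\xi_k\mathbf 1_{\{k\in J\}}\qquad(s<k\le n).
\]
Fix $J$. For $k>s$ put
\[
g_k=w_k-w_{s+1},\qquad \widetilde g_k=\E_sg_k,\qquad \widetilde F_k=\E_sF_k,\qquad \pi_k=1+\gamma(k-s).
\]
By admissibility and \eqref{geom},
\begin{equation}\label{gbounds}
\begin{gathered}
\|g_k\|_{3p}+\|\widetilde g_k\|_{3p}\le Ct^{-a}\pi_k,\qquad \|g_k-\widetilde g_k\|_{3p}\le Ct^{-a'}\pi_k,\\
\|F_k-\widetilde F_k\|_{3p}\le Ct^{-\alpha'}\pi_k .
\end{gathered}
\end{equation}
Let $\widetilde\nu_k$ be defined like $\nu_k^J$, with $\widetilde F_k$ in place of $F_k$. Then
\[
\widetilde\nu_k=\gamma\sum_{j\in J,\,j\le k}\Phi_{k,j}\xi_j,\qquad \Phi_{k,j}=(I-\gamma\widetilde F_k)\cdots(I-\gamma\widetilde F_{j+1}).
\]
The matrices $\Phi_{k,j}$ are $\mathcal F_s$-measurable. Conditional expectation preserves the upper and lower bounds on $F_k$, so $|\Phi_{k,j}|\le\lambda^{k-j}\le C\lambda^{k-s}$ for $j\in J$. Lemma~\ref{lem:mart} gives
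\begin{equation}\label{nutilde}
\|\widetilde\nu_k\|_{3p}\le C\sqrt{p\eps}\,\lambda^{k-s}.
\end{equation}
Subtracting the two recursions, we find
\[
|\nu^J_k-\widetilde\nu_k|\le\gamma\sum_{s<j\le k}\lambda^{k-j}|F_j-\widetilde F_j|\,|\widetilde\nu_{j-1}|,
\]
and hence
\begin{equation}\label{nudiff}
\|\nu^J_k-\widetilde\nu_k\|_{3p/2}\le C\sqrt{p\eps}\,t^{-\alpha'}\lambda^{k-s}\pi_k^2 .
\end{equation}
Now
\begin{align}
\sum_{k>s}w_k^\top\nabla\nu_k^J
&=w_{s+1}^\top\nu_n^J+\gamma\sum_{j\in J}g_j^\top\xi_j-\gamma\sum_{k>s}g_k^\top F_k\nu_{k-1}^J\notag\\
&=w_{s+1}^\top\nu_n^J+\gamma\sum_{j\in J}G_j^\top\xi_j-\mathcal E_J,\label{split}
\end{align}
where
\begin{align*}
G_j^\top&=g_j^\top-\gamma\sum_{k>j}\widetilde g_k^\top\widetilde F_k\Phi_{k-1,j},\\
\mathcal E_J&=\gamma\sum_{k>s}\Big\{g_k^\top F_k(\nu^J_{k-1}-\widetilde\nu_{k-1})+g_k^\top(F_k-\widetilde F_k)\widetilde\nu_{k-1}+(g_k-\widetilde g_k)^\top\widetilde F_k\widetilde\nu_{k-1}\Big\}.
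\end{align*}
We sum \eqref{split} over $J$ and divide by $t$.

By \eqref{nutilde} and \eqref{nudiff}, $\sum_J\|\nu_n^J\|_p\le C$, so the first terms contribute at most $C/t$.

The vectors $G_j$, $1\le j\le n$, form a predictable sequence, and $\|G_j\|_{3p}\le Ct^{-a}$ by \eqref{gbounds} and \eqref{geom}. So the second terms give the martingale $n^{-1}\sum_jG_j^\top\xi_j$. By Lemmas~\ref{lem:mart} and~\ref{lem:track}, its $L^p$ norm is at most $Ct^{-a}\sqrt{p/N}$.

Finally, H\"older's inequality, \eqref{gbounds}--\eqref{nudiff} and \eqref{geom} give
\[
\|\mathcal E_J\|_p\le C\sqrt{p\eps}\,\big(t^{-a-\alpha'}+t^{-a'}\big).
\]
Since there are at most $2t$ blocks, $t^{-1}\sum_J\mathcal E_J$ satisfies the same bound. Adding all the contributions proves the proposition.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mix}}\label{s:mix}
\begin{proof}
Since $\rho\ge\max\{\alpha,\beta\}$, we have $\zeta\le\min\{\alpha,\beta\}$. The assumptions also give $\beta\le1/2$ and $\kappa=(\alpha+\beta)/(1+2\zeta)$. We first take $q<\infty$. Let $c_1\le1/12$ be a small constant, depending only on $L$, and set
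\[
m=\big\lfloor n^{2\zeta/(1+2\zeta)}\big\rfloor,\qquad \tau=\frac mn,\qquad \delta_1=\frac{c_1\tau^\alpha}{\sqrt q},\qquad \delta_2=\frac{c_1\tau^\beta}{\sqrt q}.
\]
Then $\tau^{\alpha+\beta}$ is of order $n^{-\kappa}$, and
\begin{equation}\label{small}
m\tau^{2\zeta}\le1,\qquad qm\delta_i^2\le c_1^2\quad(i=1,2).
\end{equation}
The constants $C$ below do not depend on $q$ or $c_1$.

The observations are $Z_k\in\{-1,0,1\}$, with $A_k=|Z_k|$ and $B_k=Z_k$. Let $P_0$ give mass $1/2$ to $0$ and mass $1/4$ to each of $\pm1$. The functions $e_1(z)=2|z|-1$ and $e_2(z)=z$ are centred under $P_0$. If $Z_k$ has conditional density $1+u_ke_1+y_ke_2$ with respect to $P_0$, then
\begin{equation}\label{uy}
F_k=\frac{1+u_k}2,\qquad \theta_k=\frac{y_k}{1+u_k}.
\end{equation}
We use $\lfloor n/m\rfloor$ independent blocks of length $m$. At the remaining times we put $u_k=y_k=0$.

\emph{Step 1: construction of one block.} Number its times $k=1,\ldots,m$, and let $g_k=\min\{k,m+1-k\}/m$. Then $g_k\le1$ and $m^{-1}\sum_kg_k^2\ge1/16$. Fix a sign $\sigma$. We define functions $U_k,V_k,S_k$ of the observations by $U_0=V_0=S_0=0$ and
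\begin{gather*}
\pi_k(z)=1+g_k\big(\delta_1U_{k-1}e_1(z)+\delta_2V_{k-1}e_2(z)\big),\qquad \chi_{i,k}=\frac{g_k\delta_ie_i(Z_k)}{\pi_k(Z_k)},\\
\nabla U_k=(1-U_{k-1}^2)\chi_{1,k},\qquad \nabla V_k=(1-V_{k-1}^2)\chi_{2,k},\\
\nabla S_k=(1-S_{k-1}^2)(\chi_{1,k}+\sigma\chi_{2,k}).
\end{gather*}
The map $z\mapsto z+(1-z^2)\chi$ preserves $[-1,1]$ when $|\chi|\le1/2$. By induction, $U_k,V_k,S_k\in[-1,1]$, $\pi_k\ge1/2$ and $|\chi_{i,k}|\le2\delta_i$. The functions $U_k$, $V_k$ and $\pi_k$ do not depend on $\sigma$.

Set $T^1=U-S$ and $T^2=\sigma V-S$. For a second sign $\omega$, let $P^{\sigma,\omega}$ be the law of the block defined by
\begin{equation}\label{model}
u_k=g_k\delta_1\big(\omega+T^1_{k-1}\big),\qquad y_k=\sigma g_k\delta_2\big(\omega+T^2_{k-1}\big).
\end{equation}
We have $|u_k|\le3\delta_1\le1/4$ and $|y_k|\le3\delta_2\le1/4$, so (A1) holds with $h=1$. Moreover $\E_{k-1}\varphi_k^2=(1-\theta_k^2)/F_k$, which gives assertion (3).

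The mixture $\PP^\sigma$ is obtained by using the same $\sigma$ in all blocks and drawing an independent fair sign $\omega$ for each block.

\emph{Step 2: the law of the data does not depend on $\sigma$.} Under $P^{\sigma,\omega}$, the conditional density of $Z_k$ is
\[
\pi_k+(\omega-S_{k-1})\,g_k(\delta_1e_1+\sigma\delta_2e_2).
\]
Suppose that, under the mixture, $S_{k-1}$ is the posterior mean of $\omega$ given $Z_1,\ldots,Z_{k-1}$. This is true for $k=1$. Averaging over $\omega$, we see that the predictive density of $Z_k$ is $\pi_k$. The posterior mean of $\omega(\omega-S_{k-1})$ is $1-S_{k-1}^2$, so Bayes' formula shows that the next posterior mean of $\omega$ is $S_k$. By induction,
\[
\overline P=\tfrac12\big(P^{\sigma,+}+P^{\sigma,-}\big)
\]
has conditional densities $\pi_k$, whatever the value of $\sigma$. This proves assertion (1).

\emph{Step 3: the feedback is small.} Under $\overline P$ the $\chi_{i,k}$ are martingale differences. So $T^1$ is a martingale, and
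\[
|\nabla T^1_k|=\big|(S_{k-1}^2-U_{k-1}^2)\chi_{1,k}-\sigma(1-S_{k-1}^2)\chi_{2,k}\big|\le4\delta_1|T^1_{k-1}|+2\delta_2 .
\]
Real martingale differences satisfy $\|\sum_i\Delta_i\|_q^2\le q\sum_i\|\Delta_i\|_q^2$ (E.~Rio \cite{Rio09}). Hence, under $\overline P$,
\[
\|T^1_k-T^1_j\|_q^2\le q(k-j)\Big(32\delta_1^2\max_i\|T^1_i\|_q^2+8\delta_2^2\Big).
\]
By \eqref{small}, $32qm\delta_1^2\le1/2$. Taking $j=0$, we get $\max_i\|T_i^1\|_q^2\le16qm\delta_2^2$. The right side is then at most $16q(k-j)\delta_2^2$. The same argument applies to $T^2$, with $\delta_1$ and $\delta_2$ exchanged. Since $P^{\sigma,\omega}\le2\overline P$, we obtain, under each $P^{\sigma,\omega}$ and for $0\le j<k\le m$,
\begin{equation}\label{Tinc}
\|T^1_k-T^1_j\|_q\le8\delta_2\sqrt{q(k-j)},\qquad \|T^2_k-T^2_j\|_q\le8\delta_1\sqrt{q(k-j)} .
\end{equation}

\emph{Step 4: every component satisfies (A2).} Fix all the signs. Take two times $1\le j<k\le n$ and put $l=\min\{k-j,m\}$. If they lie in the same block, then $g$ changes by at most $l/m$, and by \eqref{small} the bounds in \eqref{Tinc} are at most $\sqrt{l/m}$. Otherwise the values of $g$ at both times are at most $l/m$, where we take $g=0$ outside the blocks. In either case, \eqref{uy} and \eqref{model} give
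\[
\|F_k-F_j\|_q\le C\delta_1\sqrt{l/m},\qquad \|\theta_k-\theta_j\|_q\le C\delta_2\sqrt{l/m}.
\]
Since $\alpha,\beta\le1/2$, these bounds are at most $Cc_1(l/n)^\alpha$ and $Cc_1(l/n)^\beta$. So \eqref{holder} holds for small $c_1$.

If $m=1$, the sequences $F_k$ and $\theta_k$ are nonrandom, and \eqref{forecast} is trivial. If $m>1$, then $\zeta>0$, so that $\rho=\alpha+\beta-\zeta\le1/2$. We forecast $F_k$ and $\theta_k$ by replacing $T^1$ and $T^2$ in \eqref{model} by their values at time $j-1$ if $j$ lies in the block of $k$, and by $0$ otherwise. By \eqref{Tinc} and \eqref{small}, both forecast errors have $L^q$ norm at most
\[
C\delta_1\delta_2\sqrt{ql}\le Cc_1^2\,\tau^{\alpha+\beta}\sqrt m\,\sqrt{l/m}\le Cc_1^2\,\tau^{\rho}(l/m)^{\rho}=Cc_1^2\,(l/n)^\rho .
\]
Since $\rho\ge\alpha'$ and $\rho\ge\beta'$, \eqref{anyforecast} gives \eqref{forecast} for both sequences.

\emph{Step 5: the targets are separated.} By \eqref{uy}, $\theta_k=y_k-u_ky_k+O(\delta_1^2\delta_2)$. Inside a block, write
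\[
u_k=\overline u_k+g_k\delta_1(\omega-S_{k-1}),\qquad y_k=\overline y_k+\sigma g_k\delta_2(\omega-S_{k-1}),
\]
with $\overline u_k=g_k\delta_1U_{k-1}$ and $\overline y_k=g_k\delta_2V_{k-1}$. Let $\E^\sigma$ denote expectation under $\PP^\sigma$. By Step 2,
\[
\E^\sigma\theta_k=\E^\sigma[\overline y_k-\overline u_k\overline y_k]-\sigma g_k^2\delta_1\delta_2\big(1-\E^\sigma S_{k-1}^2\big)+O(\delta_1^2\delta_2),
\]
and the first term does not depend on $\sigma$. Since $S$ is a martingale under $\overline P$, we have $\E^\sigma S_k^2\le4m(\delta_1+\delta_2)^2\le1/2$. The blocks cover at least half of the times. So the numbers $\vartheta_n^\sigma=\E^\sigma\overline\theta_n$ satisfy, for small $c_1$,
\[
\vartheta_n^--\vartheta_n^+\ge\frac{\delta_1\delta_2}{32}-C\delta_1^2\delta_2\ge\frac{\delta_1\delta_2}{40}=\frac{c_1^2\,\tau^{\alpha+\beta}}{40\,q}.
\]
The blocks are independent and $|\theta_k|\le4\delta_2$. Hence the variance of $\overline\theta_n$ under $\PP^\sigma$ is at most $16\delta_2^2\tau$. This is $o(\delta_1^2\delta_2^2)$, because $q\tau^{1-2\alpha}\to0$. Assertion (2) follows.

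\emph{Step 6: pathwise regularity.} To treat $\cH_\infty$, we run the construction with $6\log n$ in place of $q$. Step 5 remains valid, since $\tau$ decreases like a power of $n$. By Markov's inequality and a union bound, outside an event of probability at most $2n^{-4}$, all increments of $T^1$ and $T^2$ in all blocks are at most three times the bounds in \eqref{Tinc}.

We modify each component as follows. At the first time in a block at which one of these inequalities fails, we keep the preceding values of $T^1$ and $T^2$ in \eqref{model} until the end of the block. The modified sequences are adapted and satisfy the inequalities surely. Step 4 then applies with $L^\infty$ norms. The likelihood and the target are unchanged outside the exceptional event, so assertions (1)--(3) hold with $\psi_n=n^{-\kappa}/\log n$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:limit} and Corollary~\ref{cor}}\label{s:limit}
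\begin{proof}[Proof of Theorem~\ref{th:limit}]
By (A1), $|\varphi_k|\le C/h$ and $\E_{k-1}|\varphi_k|^2\le C/h$. In particular, $\Sigma_n$ is bounded. In both parts $t\to\infty$.

(i) Theorem~\ref{th:lin} with $p=2$ shows that $\sqrt N(\widehat\theta_n-\overline\theta_n-\Psi_n)\to0$ in $L^2$. The martingale $\sqrt N\Psi_n$ has increments bounded by $C/\sqrt N$ and conditional covariance $\Sigma_n$. The martingale central limit theorem \cite[Chapter 3]{Hal80} gives the first assertion.

Next, we have
\[
h\,\E|\widehat\varphi_k-\varphi_k|^2\le C\|W_{k-1}-F_k^{-1}\|_4^2\,\big(1+\|R_{k-1}\|_4^2\big)+C\|R_{k-1}-\theta_k\|_2^2 .
\]
By Lemma~\ref{lem:track}, applied to the triples $(A,B,\e)$ and $(A^\top,\e,B)$, the average over $k$ of the right side tends to $0$. Also, $\frac hn\sum_k\varphi_k\varphi_k^\top-\Sigma_n$ is a martingale with second moment at most $C/N$. The second assertion follows by the Cauchy--Schwarz inequality.

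(ii) Let $s_n=N/v_n^2$. By \eqref{scales}, Theorem~\ref{th:lin} applies with $p=s_n$ for large $n$. It gives
\[
\eta_n:=v_n\|\widehat\theta_n-\overline\theta_n-\Psi_n\|_{s_n}\le C\Big(v_nt^{-\alpha-\beta}+t^{1/2-\rho}+t^{-\min\{\alpha,\beta\}}+\frac{\sqrt t}{v_n}\Big)\to0 .
\]
By Markov's inequality, for every $\eta>0$,
\[
s_n^{-1}\log\PP\big[v_n|\widehat\theta_n-\overline\theta_n-\Psi_n|>\eta\big]\le\log(\eta_n/\eta)\to-\infty .
\]
By exponential equivalence \cite[Theorem 4.2.13]{Dem98}, it suffices to treat $v_n\Psi_n$.

Fix $z\in\R^d$ and put $\mathcal M_n=s_nv_nz^\top\Psi_n=\sum_khz^\top\varphi_k/v_n$. Its increments are $O(1/v_n)$. By Taylor's formula, uniformly on the probability space,
\[
\Lambda_n:=\sum_k\log\E_{k-1}\exp\big(hz^\top\varphi_k/v_n\big)=\tfrac12s_nz^\top\Sigma_nz+o(s_n).
\]
We have $\E e^{\mathcal M_n-\Lambda_n}=1$. The same identity for $2z$ gives $\E e^{2\mathcal M_n}\le e^{Cs_n}$. By the Cauchy--Schwarz inequality, the event $\{|\Sigma_n-\Sigma|>\eta\}$ contributes a superexponentially small amount to both $\E e^{\mathcal M_n}$ and $\E e^{\mathcal M_n-\Lambda_n}$. Since $\eta$ is arbitrary, $s_n^{-1}\log\E e^{\mathcal M_n}\to\frac12z^\top\Sigma z$. The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{Dem98} completes the proof.
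\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In both parts $h\to0$ and $\gamma/h\to0$. By (K1) and (K2),
\[
b_k:=\E_{k-1}\big[A_k(Y_k-r_k(x))\big]=\int_\R K(z)f_k(x-hz)\big(r_k(x-hz)-r_k(x)\big)\,dz
\]
satisfies $|b_k|\le Ch^2$. Consider the pair $(A_k,\,A_kY_k-b_k)$. Its parameter is $r_k(x)$, and its design is $F_k=\int K(z)f_k(x-hz)\,dz$. By (K3) and Minkowski's inequality, it satisfies (A1) and (A2) for a suitable $M$. A change of variables gives, uniformly,
\[
h\,\E_{k-1}\varphi_k^2=\frac{\sigma_k^2(x)}{f_k(x)}\int_\R K^2(z)\,dz+O(h).
\]
So Theorem~\ref{th:limit} applies to this pair.

It remains to restore the $b_k$. The iterates and both estimators are linear in $(B_k)$, and $0\le\gamma A_k\le1$ for large $n$. Hence the $b_k$ change $R_k$ by at most $Ch^2W_k$, and each of $\widehat\theta_n^{\,\pm}$ by at most $Ch^2n^{-1}\sum_kW_{k-1}$. By Lemma~\ref{lem:track}, these changes are $O(h^2)$ in $L^{3p}$, uniformly for $2\le p\le c_0N/t$. They are negligible in the proof of (i) when $nh^5\to0$, and in the proof of (ii) when $v_nh^2\to0$.
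\end{proof}

\end{document}
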